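# How Many Regressors Can Penalized Least Squares Select? Sharp Sparsity Exponents for ARDL Models with GARCH Innovations

Claude

*Autonomous unpublished manuscript*

**JEL:** C22, C55.

**Keywords:** ARDL, GARCH, sparse models, adaLASSO, sign consistency, weak exogeneity.

**Abstract:** We determine how many relevant regressors can be selected in a high-dimensional ARDL model with $T$ observations. The model is stable and well conditioned, with bounded lag orders and polynomially many candidates. Its innovations are martingale differences with four moments that obey a uniform law of large numbers, which allows GARCH errors. The $s$ non-zero coefficients are at least of order $s^{-1/2}$. Up to logarithmic factors, the two-step adaptive LASSO is sign consistent up to $s=T^{1/3}$, and penalized least squares up to $s=T^{2/3}$. The first exponent is sharp for first-step penalties of the usual size. The second is sharp for all symmetric monotone penalties: in a Gaussian ARDL(1,0) model with $T^{2/3}\ll s\ll T/\log T$, no global minimizer has the correct signs, however it is tuned. The cause is a feedback bias of order $s/T$ that makes an irrelevant lag look relevant. A sequential estimator avoids this bias and is sign consistent up to $s=T$, again up to logarithms.

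## 1. Introduction

We consider variable selection in autoregressive distributed lag (ARDL) models with conditionally heteroskedastic errors. There are $n$ candidate regressors, of which $s$ have non-zero coefficients, each at least $\beta_{\min}$ in absolute value.

Medeiros and Mendes (2017) prove that the adaptive LASSO (adaLASSO) of Zou (2006) is sign consistent and oracle efficient in this model when $\beta_{\min}\ge cs^{-1/2}$ and $s$ grows more slowly than $T^{1/4}$. With independent, light-tailed observations, reweighted versions of the LASSO work until $s$ is of order $T/\log n$ (Zhang, 2013). We ask how much of this gap is real.

Under the assumptions of Section 2, with bounded lag orders and $\beta_{\min}$ of order $s^{-1/2}$, there are three limits. Each is sharp up to logarithmic factors, in the worst case over the model class.

1. The two-step adaLASSO, with a first-step penalty of at least $T^{-1/2}$, stops at $s=T^{1/3}$.
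2. Least squares with a symmetric monotone penalty stops at $s=T^{2/3}$. This class contains the LASSO, SCAD, MCP, SLOPE, the elastic net and best subset selection, with any data-dependent tuning.
3. The problem itself stops at $s=T$, and a polynomial-time sequential estimator reaches this limit.

The second limit is our main finding, and it has no counterpart in cross sections. More generally, penalized least squares needs $\beta_{\min}$ to exceed $T^{-1/2}+s/T$, while $T^{-1/2}$ suffices for the sequential estimator, both up to logarithms.

To our knowledge, earlier selection results for dynamic regressions do not go beyond $s=T^{1/2}$ at this signal strength. Entrywise bounds on the sample covariance matrix impose that restriction directly (Kock and Callot, 2015; Medeiros and Mendes, 2016; Masini et al., 2022). The Euclidean bounds of Basu and Michailidis (2015) and Wong et al. (2020) allow larger $s$, but yield exact selection only when $\beta_{\min}\gg\sqrt{s\log n/T}$.

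The bias behind the second limit goes back to Nickell (1981). The closest work is Mikusheva and Sølvsten (2025), who characterize and correct it for least squares with many weakly exogenous regressors, without selection and with $n<T$. The first limit is related to known shortcomings of the adaLASSO in static regressions (van de Geer et al., 2011; Kapetanios et al., 2026). The sequential estimator combines stagewise selection (Donoho et al., 2012) with iterate averaging (Polyak and Juditsky, 1992). Like online debiasing (Deshpande et al., 2023), it uses the time ordering to keep errors centered.

Section 2 describes the model and Section 3 states the results. Section 4 explains the obstruction, and Section 5 concludes. The proofs are in the appendix.

## 2. Model and Main Assumptions

Let

$$y_t=\sum_{i=1}^p\phi_{0i}y_{t-i}+\sum_{i=0}^q\theta_{0i}'z_{t-i}+\varepsilon_t=\beta_0'x_t+\varepsilon_t,\qquad t=1,\dots,T,\tag{1}$$

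where $z_t\in\mathbb R^{d_z}$ and $x_t\in\mathbb R^n$. Write $J$ for the support of $\beta_0$, $s=|J|\ge1$, and $\ell=\max(p,q)+1$. All of these may depend on $T$.

The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. The letters $c,C$ denote positive constants that do not depend on $T$ and may change between appearances. We write $a\ll b$ for $a/b\to0$, and "w.p.a.1" for "with probability approaching one".

**Assumption (Data Generating Process).**

*(A1) $n\le T^C$.*

*(A2) $(y_t,z_t')'=\sum_{k\ge0}\Psi_ke_{t-k}$, where $e_t\in\mathbb R^{d_z+1}$ and $\sum_{j\ge k}\|\Psi_j\|\le C\kappa^{k/\ell}$ for all $k$ and a fixed $\kappa<1$. The error $\varepsilon_t$ is a bounded multiple of the last coordinate of $e_t$, and $z_t$ does not load on that coordinate.*

*(A3) Ordered first by $t$ and then by $i$, the variables $e_{t,i}$ are martingale differences with $\mathbb Ee_{t,i}^2=1$ and $\mathbb Ee_{t,i}^4\le C$. Their conditional variances satisfy $h_{t,i}\ge c$, and their conditional fourth moments are at most $Ch_{t,i}^2$.*

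*(A4) W.p.a.1, for every $i$ and every interval $I\subset[-T,T]$,*

$$\sum_{|t|\le T}(e_{t,i}^4+h_{t,i}^2)\le CT,\qquad\Big|\sum_{t\in I}(e_{t,i}^2-1)\Big|\le C\sqrt T\log T.$$

*(A5) The smallest eigenvalue of $\Sigma=\mathbb E(x_tx_t')$ is at least $c$.*

Assumption (A2) holds when $z_t$ is a moving average with geometrically decaying coefficients, the autoregression is uniformly stable, and $\sum_i\|\theta_{0i}\|\le C$. It permits feedback from $y$ to later values of $z$. Assumption (A3) permits arbitrary volatility spillovers. It is stronger than the white-noise condition that Medeiros and Mendes (2017) place on the innovations of $z_t$, but we do not assume mixing. Assumption (A4) concerns one innovation series at a time.

### 2.1. ARDL(p,q)-GARCH model

Let $\varepsilon_t$ be a fixed stationary GARCH process with a positive intercept and a finite fourth moment. Let its standardized shocks be independent of the past and of $z_t$. Then (A3) holds for this coordinate.

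The first bound in (A4) follows from the ergodic theorem. The second follows from Doob's inequality, since $\varepsilon_t^2$ is an ARMA process driven by square-integrable martingale differences. Both bounds also hold for polynomially many i.i.d. sub-Gaussian innovations of $z_t$.

### 2.2. Other volatility specifications

For geometrically strong mixing innovations and volatilities with enough moments relative to $d_z$, (A4) follows from the Fuk–Nagaev inequality (Rio, 2017, Theorem 6.2). This covers the family of Meitz and Saikkonen (2008) when the conditional variance is bounded below and those moments exist.

## 3. Results

Let $Q(\beta)=(2T)^{-1}\sum_t(y_t-\beta'x_t)^2$. The oracle $\widehat\beta^o$ minimizes $Q$ over vectors supported on $J$. The LASSO $\widehat\beta_I$ minimizes $Q(\beta)+\lambda_I\|\beta\|_1$. An estimator has the *correct signs* if its sign vector, zeros included, equals that of $\beta_0$.

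- The **adaLASSO** minimizes $Q(\beta)+\lambda\sum_j|\beta_j|/|\widehat\beta_{I,j}|$. Variables with $\widehat\beta_{I,j}=0$ are dropped.
- The **reweighted LASSO** (Zhang, 2013) starts from $\widehat\beta_I$. It repeatedly minimizes $Q(\beta)+\lambda_I\sum_jw_j|\beta_j|$, where $w_j=1$ if the previous estimate of $\beta_j$ is at most $\tau$ in absolute value and $w_j=0$ otherwise.
- A **penalized least squares estimator** is a global minimizer of $Q+P$. Here $P:\mathbb R^n\to[0,\infty]$ is any symmetric, non-decreasing function of $(|\beta_1|,\dots,|\beta_n|)$ with $P(0)<\infty$, and it may depend on the data. Best subset selection of size $s$ is an example.

Define

$$\rho_T=\Big(\frac1{\sqrt T}+\frac sT\Big)\log T.$$

**Theorem 1.** *Assume (A1)–(A5) and $s\ell\log^3T\ll T$.*

*(a) Suppose $\beta_{\min}\gg\rho_T$. W.p.a.1, $\widehat\beta^o$ has the correct signs and equals the best subset estimator of size $s$. If $\rho_T\ll\lambda_I\ll\tau\ll\beta_{\min}$, then w.p.a.1 the reweighted LASSO also equals $\widehat\beta^o$ after $\lfloor\log_2s\rfloor+1$ reweightings.*

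*(b) Suppose $\beta_{\min}\ge cs^{-1/2}$, $\lambda_I\sqrt T\gg\log T$, and $\lambda_I\sqrt s\log T\ll\lambda\sqrt T\ll1/s$. Then the adaLASSO $\widehat\beta$ has the correct signs w.p.a.1, and $\sqrt T\|\widehat\beta-\widehat\beta^o\|=o_p(1)$. Such penalties exist whenever $s^3\log^4T\ll T$.*

For the converse, let $\iota=s^{-1/2}(1,\dots,1)'\in\mathbb R^s$ and consider

$$y_t=\theta'z_t+\varepsilon_t,\qquad z_t=\frac{\eta_t+(I-2\iota\iota')\eta_{t-1}}{\sqrt2},\qquad\theta=\beta_{\min}(1,\dots,1)',\tag{2}$$

where $(\eta_t',\varepsilon_t)'$ is i.i.d. standard normal and $s\beta_{\min}^2\le1$. The candidates are $z_t$ and the irrelevant lag $y_{t-1}$. This ARDL(1,0) model satisfies (A1)–(A5) for $s\le T$.

**Theorem 2.** *Let the data follow (2), with $s\to\infty$ and $\beta_{\min}\gg\sqrt{\log T/T}$.*

*(a) Suppose $\beta_{\min}\ll s/T$. W.p.a.1, no penalized least squares estimator has the correct signs, whatever the penalty. The same holds for every iterate of the reweighted LASSO, for all $\lambda_I,\tau\ge0$.*

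*(b) Suppose $\beta_{\min}=s^{-1/2}$ and $s\gg T^{1/3}$. With probability at least $1/2-o(1)$, no pair $\lambda_I\ge T^{-1/2}$, $\lambda>0$ gives an adaLASSO with the correct signs. If $s\gg\sqrt T$, this holds w.p.a.1 and for all $\lambda_I>0$.*

The restriction $\lambda_I\ge T^{-1/2}$ includes, after rescaling, all first-step penalties allowed by Medeiros and Mendes (2017).

We next define the **sequential estimator**. Put

$$M=\lceil\log^2T\rceil,\qquad m=\ell(M+1),\qquad K=M^3.$$

Split the sample into $K$ consecutive segments of length $\lfloor T/K\rfloor$ and discard the first $m$ dates of each. This leaves blocks $I_1,\dots,I_K$ of common length $N$. Define

$$G_k(\beta)=N^{-1}\sum_{t\in I_k}x_t(y_t-\beta'x_t).$$

Fix a constant $\gamma>0$ with $\gamma\|\Sigma\|\le1$. A *run on $A\subset\{1,\dots,n\}$* starts from $\beta=0$ and repeats the step $\beta_A\leftarrow\beta_A+\gamma G_k(\beta)_A$. Each evaluation of $G_k$ uses the earliest unused block.

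1. *Screening.* Start with $A=\emptyset$ and repeat $M$ times: make a run of $M$ steps on $A$, evaluate $G_k$ at the result, and add to $A$ every $j$ with $|G_{k,j}|>\tau$.
2. *Pruning.* Make a run of $M$ steps on $A$, and let $\widehat J=\{j:|\beta_j|>\tau\}$.
3. *Estimation.* Make a run on $\widehat J$ through all remaining blocks, with iterates $\beta^1,\dots,\beta^{K'}$. Let $\widetilde\beta$ be the average of $\beta^M,\dots,\beta^{K'-1}$.

**Theorem 3.** *Assume (A1)–(A5) and $\sqrt{\ell/T}\,\log^7T\ll\tau\ll\beta_{\min}$. Then $\widetilde\beta$ has the correct signs w.p.a.1. If also $s\ell\log^{28}T\ll T$, then for every deterministic unit vector $\delta\in\mathbb R^s$,*

$$\sqrt T\,\delta'(\widetilde\beta-\beta_0)_J=\frac1{\sqrt T}\sum_{t=1}^T\delta'\Sigma_{JJ}^{-1}x_{t,J}\,\varepsilon_t+o_p(1).\tag{3}$$

Expansion (3) is the one the oracle has in fixed dimension. It gives a centered normal limit whenever the martingale central limit theorem applies. Least squares on the true model need not have such a limit once $s\gg\sqrt T$ (Mikusheva and Sølvsten, 2025).

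No estimator is uniformly sign consistent when $\beta_{\min}=O(T^{-1/2})$. Indeed, reversing the sign of one such coefficient in (2) produces a law at bounded Kullback–Leibler divergence. For bounded $\ell$ and $\beta_{\min}=s^{-1/2}$ we therefore have the following limits.

| Method | Sign consistent if | Fails in (2) if |
|---|---|---|
| adaLASSO, $\lambda_I\ge T^{-1/2}$ | $s\ll T^{1/3}/\log^{4/3}T$ | $T^{1/3}\ll s\ll T/\log T$ |
| Best subset, reweighted LASSO | $s\ll(T/\log T)^{2/3}$ | $T^{2/3}\ll s\ll T/\log T$, as does every penalized least squares estimator |
| Sequential estimator | $s\ll T/\log^{14}T$ | $s\ge T$, where no estimator is uniformly consistent |

The first two sufficient conditions remain valid for lag orders up to $T^{1/4}$.

## 4. The Spurious Lag

In model (2), let $Z$ be the $T\times s$ matrix with rows $z_t'$, and let $y_{-1}$ be the vector of lagged responses. Let $\Pi$ be the projection on the columns of $Z$, and put

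$$\widehat\pi=(Z'Z)^{-1}Z'y_{-1},\qquad g_0=\frac{y_{-1}'(I-\Pi)\varepsilon}T,\qquad\widehat\sigma^2=\frac{\|(I-\Pi)y_{-1}\|^2}T.$$

For coefficients $b$ on $z_t$ and $\phi$ on $y_{t-1}$, define the scores

$$r=Z'(y-Zb-\phi y_{-1})/T,\qquad r_0=y_{-1}'(y-Zb-\phi y_{-1})/T.$$

Writing $y_{-1}=Z\widehat\pi+(I-\Pi)y_{-1}$ gives

$$r_0=g_0+\widehat\pi'r-\phi\,\widehat\sigma^2.\tag{4}$$

The regressors have first autocorrelation $1/2$ in every direction orthogonal to $\iota$. Projecting them out makes the residuals negatively autocorrelated, so $g_0\approx-s/(2T)$. This exceeds a true coefficient of size $s^{-1/2}$ once $s\gg T^{2/3}$.

Shrinkage cannot cancel the bias. Along $\iota$ the autocorrelation is $-1/2$, so every coordinate of $\widehat\pi$ is negative. Shrinking positive coefficients makes $r\ge0$, and by (4) this pushes $r_0$ further from zero.

## 5. Conclusions

In the ARDL models of Section 2, feedback limits exact selection by penalized least squares to about $T^{2/3}$ relevant regressors. The two-step adaLASSO with the usual first-step penalty stops at about $T^{1/3}$. Neither limit is inherent in the problem.

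The lower bounds are worst-case statements and do not cover penalties that treat the lags of $y_t$ differently from other regressors. The logarithmic factors are not optimized. The sequential estimator shows what is attainable asymptotically, and we make no claim about its finite-sample performance.

## Appendix A. Proofs of the Theorems

Write $\widehat\Sigma=T^{-1}\sum_tx_tx_t'$, $W=\widehat\Sigma-\Sigma$ and $S=T^{-1}\sum_tx_t\varepsilon_t$. The lemmas are proved in Appendices B and C. Inequalities between random quantities hold w.p.a.1.

### A.1. Proof of Theorem 1

By Lemma 4,

$$v'\widehat\Sigma v\ge c\|v\|^2\quad\text{whenever }\|v\|_1\le4\sqrt s\,\|v\|.\tag{5}$$

*The oracle.* Let $\Delta=\widehat\beta^o-\beta_0$ and $g=S-\widehat\Sigma\Delta$, so that $g_J=0$. Lemma 2 gives $\mathbb E\|S_J\|^2\le Cs/T$. Hence (5) gives $\|\Delta\|=O_p(\sqrt{s/T})$ and $\|\Delta\|_1=O_p(s/\sqrt T)$.

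Put $R=S-W\Delta$. Then $\Delta_J=\Sigma_{JJ}^{-1}R_J$ and $g_j=R_j-\Sigma_{jJ}\Sigma_{JJ}^{-1}R_J$. Thus each coordinate of $\Delta$ and $g$ is zero or equals $\delta'R$, for one of $n$ deterministic vectors $\delta$ of bounded norm. By Lemma 3, both $|\delta'S|$ and $\|W\delta\|_\infty$ are at most $C\log T/\sqrt T$ for all these vectors. Since $|\delta'W\Delta|\le\|W\delta\|_\infty\|\Delta\|_1$,

$$\|\Delta\|_\infty+\|g\|_\infty=O_p(\rho_T).\tag{6}$$

So the oracle has the correct signs in part (a). Also, for any $v$,

$$Q(\widehat\beta^o+v)-Q(\widehat\beta^o)=\tfrac12v'\widehat\Sigma v-v'g.\tag{7}$$

*Best subset.* Let $\widehat\beta^o+v$ have at most $s$ non-zero entries, $k$ of them outside $J$. It omits at least $k$ elements of $J$, so $\|v\|\ge\sqrt k\,\beta_{\min}/2$. Moreover $|v'g|\le\sqrt k\,\|g\|_\infty\|v\|$. By (5) and (6), expression (7) is positive unless $v=0$.

*Reweighting.* We follow Zhang (2013). Given weights, let $E=\{j:w_j\ne1\{j\notin J\}\}$, and suppose $|E|\le s$. Let $\widehat\beta^o+v$ be the weighted solution. From (7), optimality and $\|g\|_\infty\le\lambda_I/2$,

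$$\tfrac12v'\widehat\Sigma v\le\lambda_I\|v_E\|_1-\tfrac12\lambda_I\|v_{(J\cup E)^c}\|_1.$$

Therefore $\|v\|_1\le(\sqrt{2s}+2\sqrt s)\|v\|$, and (5) gives

$$\|v\|\le C\lambda_I\sqrt{|E|}.\tag{8}$$

Since $|\widehat\beta^o_j|\ge2\tau$ on $J$, the next weight can be wrong only where $|v_j|\ge\tau$. There are at most $C\lambda_I^2|E|/\tau^2\le|E|/2$ such indices. Initially $E=J$. After $\lfloor\log_2s\rfloor+1$ reweightings $E$ is empty, and (8) gives $v=0$.

*The adaLASSO.* The conditions of (b) imply $\lambda_Is^{3/2}\to0$ and $\rho_T\le C\log T/\sqrt T\ll\lambda_I$. By (6) and (8) with $E=J$, we have $|\widehat\beta_{I,j}|\le C\lambda_I\sqrt s$ off $J$ and $|\widehat\beta_{I,j}|\ge cs^{-1/2}$ on $J$.

Put $\omega_j=\operatorname{sign}(\beta_{0j})/|\widehat\beta_{I,j}|$ for $j\in J$, so that $\|\omega\|\le Cs$. Let $b_J=\lambda\widehat\Sigma_{JJ}^{-1}\omega$ and $b_{J^c}=0$. By (5),

$$\|b\|+(b'\widehat\Sigma b)^{1/2}\le C\lambda s=o(T^{-1/2}).$$

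Hence $\widehat\beta^o-b$ has the correct signs and satisfies the optimality conditions on $J$. Lemma 3 gives $\max_j\widehat\Sigma_{jj}\le C$. So, uniformly in $j\notin J$, its score satisfies

$$|g_j+(\widehat\Sigma b)_j|\le O_p(\log T/\sqrt T)+C\lambda s=o_p\big(\lambda/(\lambda_I\sqrt s)\big).$$

The remaining optimality conditions hold strictly, and $\widehat\Sigma_{JJ}$ is invertible. Thus $\widehat\beta^o-b$ is the unique solution. □

### A.2. Proof of Theorem 2

The hypotheses imply $s\log T\ll T$. By Lemma 1,

$$-\tfrac23\beta_{\min}\le\widehat\pi_j\le-\tfrac13\beta_{\min}\quad\text{for all }j.\tag{9}$$

*Part (a).* Here $s\gg\sqrt T$, so Lemma 1 gives $g_0\le-s/(3T)$.

Suppose that a global minimizer has $\phi=0$ and all $b_j>0$. A small decrease in $b_j$ does not raise $P$, so it cannot lower $Q$. Hence $r_j\ge0$ for every $j$. By (4) and (9), $r_0\le-s/(3T)$.

Comparison with the zero vector gives $Q(b,0)\le Q(0)$, that is, $\|Z(b-\widehat\beta^o_J)\|\le\|Z\widehat\beta^o_J\|$. Also $\|\widehat\beta^o_J\|\le\|\theta\|+O_p(\sqrt{s/T})\le2\sqrt s\,\beta_{\min}$. By Lemma 1(1), $\|b\|+\|r\|\le C\sqrt s\,\beta_{\min}$. So some $j$ has $b_j+r_j\le C\beta_{\min}$.

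Set that coefficient to zero and give the lag the coefficient $-b_j$. The penalty does not change. With $Z_j$ the $j$th column of $Z$, the change in $Q$ is

$$b_j(r_j+r_0)+\frac{b_j^2}{2T}\|Z_j+y_{-1}\|^2\le b_j\Big(C\beta_{\min}-\frac s{3T}\Big)<0.$$

This is a contradiction. The event used does not depend on $P$.

Now suppose that an iterate of the reweighted LASSO has the correct signs. Then $r_j=\lambda_Iw_j\ge0$, so $\lambda_I\ge|r_0|\ge s/(3T)$.

For such $\lambda_I$, consider any step in which all regressors $z_{t,j}$ have weight one. The solution restricted to $b=0$ has $|\phi|\le\|y\|/\|y_{-1}\|\le2$. By Lemma 1(2), its scores satisfy $\|r\|_\infty\le C\beta_{\min}<\lambda_I$. It is therefore the unique solution, and these weights remain one. By induction every iterate has $b=0$, a contradiction.

*Part (b).* Work on the event $g_0\le0$, and suppose the adaLASSO has the correct signs. Let $(\widehat b,\widehat\phi)$ be the first-step estimate. Then every $\widehat b_j\ne0$. Comparison with zero and Lemma 1(1) give $\|\widehat b\|\le C$.

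In the second step $r_j=\lambda/|\widehat b_j|$. By (4), (9) and the Cauchy–Schwarz inequality,

$$|r_0|\ge\frac{\lambda}{3\sqrt s}\sum_j\frac1{|\widehat b_j|}\ge\frac{\lambda s^{3/2}}{3\|\widehat b\|_1}\ge c\lambda s.$$

Exclusion of the lag requires $\widehat\phi=0$ or $|r_0|\le\lambda/|\widehat\phi|$. In either case $|\widehat\phi|\le C/s$.

From now on, let $r$ and $r_0$ be the first-step scores. Then $r_j=\lambda_I\operatorname{sign}(\widehat b_j)$ and $|r_0|\le\lambda_I$. Also $r=\theta-\widehat b+u$, where

$$u=(Z'Z/T-I)(\theta-\widehat b)+Z'\varepsilon/T-\widehat\phi\,Z'y_{-1}/T.$$

By Lemma 1(1), $\|u\|=o_p(1)$ uniformly over the penalties under consideration. If $\widehat b_j<0$, then $u_j<-s^{-1/2}$. So only $o_p(s)$ coordinates of $\widehat b$ are negative, and (9) gives $\widehat\pi'r\le-\lambda_I\sqrt s/4$. Substituting in (4),

$$|g_0|+\lambda_I(\sqrt s/4-1)\le C/s.$$

This is impossible if $\lambda_I\ge T^{-1/2}$ and $s\gg T^{1/3}$. If $s\gg\sqrt T$, it is impossible for every $\lambda_I$, because then $g_0\le-s/(3T)$ w.p.a.1. Lemma 1(3) gives the stated probabilities. □

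### A.3. Proof of Theorem 3

Since $\beta_{\min}\le C$ by Lemma 2, the hypotheses imply $mK\ll T$. Let $S_k$ and $W_k$ be the analogues of $S$ and $W$ on block $k$. At the current iterate $\beta$,

$$G_k(\beta)=\Sigma(\beta_0-\beta)+\xi_k,\qquad\xi_k=S_k-W_k(\beta-\beta_0).$$

Put $\nu=CK\log T/\sqrt T$, so that $\nu\sqrt\ell\ll\tau$. Lemma 3 gives

$$|d'S_k|\le\nu\|d\|,\qquad|d'W_k(\beta-\beta_0)|\le\nu\sqrt\ell\,\|d\|\,\|\beta-\beta_0\|.\tag{10}$$

These bounds hold simultaneously for polynomially many directions $d$ that are determined by the end of block $k-1$. All directions used below are of this kind.

*One run.* Let $A$ be determined before the run, with $|A|\le C/\tau^2$. Let $\beta^A$ minimize $(\beta_0-\beta)'\Sigma(\beta_0-\beta)$ over vectors supported on $A$. Then $\|\beta^A\|\le C$.

Put $B=I-\gamma\Sigma_{AA}$, so that $\|B\|\le1-c$. Number the blocks from the start of the run. The errors $D^i=\beta^i-\beta^A$ vanish off $A$, and on $A$ they satisfy

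$$D^i=B^iD^0+\gamma\sum_{k=1}^iB^{i-k}\xi_{k,A}.\tag{11}$$

While $\|D^{k-1}\|\le\|D^0\|+1$, (10) gives $\|\xi_{k,A}\|\le C\nu\sqrt{\ell|A|}=o(1)$. By (11) and induction, $\|D^i\|\le\|D^0\|+1$ throughout the run.

Now apply (10) in the directions $B^{i-k}d_A$, where $d$ is a coordinate vector or a column of $\Sigma$. For $i\ge M$,

$$\|D^i\|_\infty+\|\Sigma D^i\|_\infty\le C\nu\sqrt\ell+Ce^{-cM}=o(\tau).\tag{12}$$

*Screening.* Define

$$\Gamma=\Sigma(\beta_0-\beta^A),\qquad\mathcal R(A)=(\beta_0-\beta^A)'\Gamma.$$

Then $\Gamma_A=0$. By (10) and (12), the screening statistic equals $\Gamma+o(\tau)$ in every coordinate. So the added set $F$ contains every $j$ with $|\Gamma_j|\ge2\tau$, and only indices with $|\Gamma_j|\ge\tau/2$.

Moving from $\beta^A$ by $\Gamma_F/\|\Sigma\|$ shows that

$$\mathcal R(A)-\mathcal R(A\cup F)\ge c\|\Gamma_F\|^2\ge c|F|\tau^2.$$

Since $\mathcal R(\emptyset)\le C$, the bound $|A|\le C/\tau^2$ holds in all rounds by induction.

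Next, $\mathcal R(A)=\Gamma_{J\setminus A}'\beta_{0,J\setminus A}$, and (A5) gives $\mathcal R(A)\ge c\|\beta_{0,J\setminus A}\|^2$. Therefore

$$\|\Gamma_{J\setminus A}\|^2\ge c\mathcal R(A),\qquad\mathcal R(A)\ge c|J\setminus A|\beta_{\min}^2.$$

The coordinates of $\Gamma_{J\setminus A}$ below $2\tau$ contribute at most $4\tau^2|J\setminus A|$ to its squared norm. This is negligible because $\tau\ll\beta_{\min}$. Hence $\|\Gamma_F\|^2\ge c\mathcal R(A)$, and each round multiplies $\mathcal R$ by at most $1-c$. After $M$ rounds $\mathcal R(A)\le Ce^{-cM}\ll\beta_{\min}^2$, so $J\subset A$.

*Pruning and signs.* Now $\beta^A=\beta_0$, and (12) gives $\widehat J=J$. We may therefore analyze the last run with $J$ in place of $\widehat J$. Since $s\le C/\beta_{\min}^2\le C/\tau^2$, (12) applies to it. Thus $\widetilde\beta$ has the correct signs.

*The expansion.* All vectors are now restricted to $J$. The extra hypothesis gives $\nu^2\sqrt{s\ell}=o(T^{-1/2})$ and $\nu\sqrt{s\ell}\to0$. By (10),

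$$\|D^k\|\le(1-c)\|D^{k-1}\|+\gamma\nu\sqrt s\,(1+\sqrt\ell\,\|D^{k-1}\|).$$

It follows that $\|D^k\|\le C\nu\sqrt s+Ce^{-ck}$.

Put $d=\Sigma_{JJ}^{-1}\delta$ and $K''=K'-M$, so that $K''/K\to1$. Summing the identity $\gamma\Sigma_{JJ}D^{k-1}=D^{k-1}-D^k+\gamma\xi_k$ over $M<k\le K'$ gives

$$\delta'(\widetilde\beta-\beta_0)_J=\frac1{K''}\sum_kd'S_k-\frac1{K''}\sum_kd'W_kD^{k-1}+\frac{d'(D^M-D^{K'})}{\gamma K''}.$$

The second term is $O(\nu^2\sqrt{s\ell})=o(T^{-1/2})$ by (10).

For the third term, expand $D^M$ and $D^{K'}$ by (11). The initial condition and the terms containing $W_k$ contribute $o(T^{-1/2})$. The terms containing $S_k$ form geometrically weighted sums with $L^2$ norm $O(N^{-1/2})$, by Lemma 2. After division by $K''$, they are $O_p((KT)^{-1/2})$.

The first term averages the martingale differences $d'x_{t,J}\varepsilon_t$ over all but $o(T)$ dates. Their variances are bounded, so (3) follows. □

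## Appendix B. Properties of $y_t$ and $x_t$

**Lemma 1.** *Under the hypotheses of Theorem 2:*

1. *$\|Z'Z/T-I\|$, $\|Z'y_{-1}/T+\theta/2\|$ and $\|Z'\varepsilon/T\|$ are $O_p(\sqrt{s/T})$. The eigenvalues of $\widehat\Sigma$ lie in $[c,C]$ w.p.a.1.*
2. *$\|\widehat\pi+\theta/2\|_\infty=O_p(\sqrt{\log T/T})$. Also $\|Z'y\|_\infty+\|Z'y_{-1}\|_\infty\le CT\beta_{\min}$ w.p.a.1.*
3. *$g_0=-\{1+o_p(1)\}s/(2T)+O_p(T^{-1/2})$, and $\liminf\Pr(g_0\le0)\ge1/2$.*

*Proof.* We have

$$\mathbb Ez_tz_t'=I,\quad\mathbb Ez_tz_{t-1}'=\tfrac12(I-2\iota\iota'),\quad\mathbb Ez_ty_{t-1}=-\tfrac12\theta,\quad\mathbb Ey_t^2=1+\|\theta\|^2.$$

(1) For a unit vector $a$, the sequence $a'z_t$ is a Gaussian MA(1) with unit variance. Bernstein's inequality, applied to even and odd dates separately, bounds the probability that $|a'(Z'Z/T-I)a|>x$ by $4e^{-cT\min(x,x^2)}$. A $1/4$-net with $9^s$ points gives the first claim. The next two hold because each coordinate has variance $O(1/T)$. Together with the law of large numbers for $y_t^2$, they give $\|\widehat\Sigma-\Sigma\|=o_p(1)$.

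(2) By (1), $\|\widehat\pi+\theta/2\|=O_p(\sqrt{s/T})$. Its component along $\iota$ therefore has coordinates $O_p(T^{-1/2})$.

The law of $(Z,y_{-1})$ is invariant under rotations of $z_t$ that fix $\iota$. So the component orthogonal to $\iota$ has a uniformly distributed direction, given its length. Its largest coordinate is $O_p(\sqrt{\log T/s})$ times that length. The last claim follows from Bernstein's inequality for finitely dependent products and a union bound.

(3) Let $L$ be the $T\times T$ lag matrix. Condition on the process $z$ and on $\varepsilon_0$. Then $Tg_0$ equals $\varepsilon'L'(I-\Pi)\varepsilon$ plus a linear form in $\varepsilon$. Its conditional variance is $O_p(T)$, and its conditional mean is

$$-\operatorname{tr}(L'\Pi)=-\operatorname{tr}\{(Z'Z)^{-1}Z'L'Z\}.$$

The trace of $Z'L'Z$ has mean $(T-1)(s-2)/2$ and variance $O(sT)$. Also $\|Z'L'Z\|=O_p(T)$. By (1), the conditional mean is $-\{1+o_p(1)\}s/2$.

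The symmetric part of $L'(I-\Pi)$ has operator norm at most one and Frobenius norm at least $\sqrt{(T-1)/2}-\sqrt s$. After diagonalization, the standardized conditional cumulants of $g_0$ of every order above two tend to zero. So $g_0$ is asymptotically normal around a mean that is negative w.p.a.1. □

Return to the general model, with $M$ and $m$ as in Section 3 and $m\le T$. Let $\bar x_t$ be $x_t$ with the terms $\Psi_k$, $k>\ell M$, removed. For $v\in\mathbb R^n$, let $v_{(j)}$ collect the coefficients at lag $j$, and put

$$\|v\|_*=\sum_j\|v_{(j)}\|\le\sqrt\ell\,\|v\|.$$

Coordinate vectors have $\|v\|_*=1$.

**Lemma 2.** *Under (A1)–(A3) and (A5):*

1. *$v'\bar x_t=\sum_{k<m}a_k'e_{t-k}$, with $\sum_k\|a_k\|^2\le C\|v\|^2$ and $\sum_k\|a_k\|\le C\|v\|_*$.*
2. *$\mathbb E\|x_t-\bar x_t\|^2$ tends to zero faster than any power of $T$.*
3. *$\|\Sigma\|\le C$, $\|\beta_0\|\le C$ and $\mathbb E(v'x_t\varepsilon_t)^2\le C\|v\|^2$.*

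*Proof.* The sequence $a_k$ is the convolution of the retained $\Psi_k'$ with $v_{(j)}$. Young's inequality gives (1), and the same bounds hold without truncation. In particular $\|\Sigma\|\le C$. The expectation in (2) is at most $Cn\kappa^{2M}$.

Next, $c\|\beta_0\|^2\le\beta_0'\Sigma\beta_0\le\mathbb Ey_t^2\le C$. Burkholder's and Minkowski's inequalities give $\mathbb E(v'x_t)^4\le C\|v\|^4$. The Cauchy–Schwarz inequality completes the proof. □

By (2) and Markov's inequality, replacing $x_t$ by $\bar x_t$ changes all sample and population moments below by less than any power of $T$. This holds w.p.a.1 and uniformly over unit directions. We make this replacement in the remaining proofs.

## Appendix C. Two Probability Bounds

Let $Y$ be a finite sum of martingale differences with finite conditional variances. Let $V$ be the sum of their squares plus the sum of their conditional variances. Then $\mathbb E\exp(uY-u^2V/2)\le1$ for all real $u$ (Bercu and Touati, 2008, Lemma B.1). Integrating $u$ against $\mathsf N(0,1/v_0)$, as in de la Peña et al. (2004), gives for $v_0,x>0$

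$$\Pr\big[Y^2>(V+v_0)\{2x+\log(1+V/v_0)\}\big]\le e^{-x}.\tag{13}$$

**Lemma 3.** *Assume (A1)–(A5) and $m\le T$. Consider at most $T^C$ triples $(I,\delta,v)$. In each, $I\subset[1,T]$ is a deterministic interval, and $\delta,v$ are measurable at date $\min I-m$. W.p.a.1, for all of them,*

$$\Big|\sum_{t\in I}\delta'(x_tx_t'-\Sigma)v\Big|\le C\sqrt T\log T\,\|\delta\|\,\|v\|_*,\qquad\Big|\sum_{t\in I}\delta'x_t\varepsilon_t\Big|\le C\sqrt T\log T\,\|\delta\|.$$

*Proof.* Normalize $\|\delta\|=\|v\|_*=1$. Let $a_k$ and $b_k$ be the filters of $v'\bar x_t$ and $\delta'\bar x_t$. By Lemma 2, $\sum_k\|a_k\|\le C$ and $\sum_k\|b_k\|^2\le C$. For the second claim, take $a$ to be the filter of $\varepsilon_t$. The two filters are then orthogonal by (A2).

All innovations involved are dated after $\min I-m$. Conditioning on that date, we may treat the filters as fixed when applying (13). For $\alpha=(u,i)$ and $\alpha'=(u',i')$, define

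$$H_{\alpha\alpha'}=\sum_{t\in I}a_{t-u,i}\,b_{t-u',i'},\qquad\zeta_\alpha=1+e_\alpha^2+h_\alpha.$$

The quantity to be bounded is

$$\sum_{k,i}a_{k,i}b_{k,i}\sum_{t\in I}(e_{t-k,i}^2-1)+\sum_\alpha e_\alpha P_\alpha,\qquad P_\alpha=\sum_{\alpha'<\alpha}(H_{\alpha\alpha'}+H_{\alpha'\alpha})e_{\alpha'}.$$

The first sum is at most $C\sqrt T\log T$ in absolute value, by (A4).

Apply (13) to each $P_\alpha$, with $x=C\log T$ and $v_0$ equal to the sum of its squared coefficients. By (A4), $\max_\alpha\zeta_\alpha\le C\sqrt T$. A union bound gives

$$P_\alpha^2\le C\log T\sum_{\alpha'<\alpha}(H_{\alpha\alpha'}^2+H_{\alpha'\alpha}^2)\zeta_{\alpha'}.$$

So the martingale $\sum_\alpha e_\alpha P_\alpha$ has

$$V\le\sum_\alpha\zeta_\alpha P_\alpha^2\le C\log T\sum_{\alpha,\alpha'}H_{\alpha\alpha'}^2(\zeta_\alpha^2+\zeta_{\alpha'}^2).$$

The triangle inequality gives

$$\sum_{\alpha'}H_{\alpha\alpha'}^2\le\Big(\sum_k|a_{k,i}|\Big)^2\sum_k\|b_k\|^2,\qquad\sum_\alpha H_{\alpha\alpha'}^2\le\Big(\sum_k\|a_k\|\Big)^2\sum_kb_{k,i'}^2.$$

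By Minkowski's inequality, $\sum_i(\sum_k|a_{k,i}|)^2\le(\sum_k\|a_k\|)^2$. Hence the two right-hand sides have bounded sums over $i$ and $i'$, respectively. With (A4), this yields $V\le CT\log T$. Apply (13) once more, with $v_0=T\log T$ and $x=C\log T$. □

The last lemma combines a block small-ball argument in the spirit of Simchowitz et al. (2018) with the transfer principle of Oliveira (2016).

**Lemma 4.** *Assume (A1)–(A5) and $\ell\log^3T\ll T$. W.p.a.1, for all $v\in\mathbb R^n$,*

$$v'\widehat\Sigma v\ge c\|v\|^2-C\frac{\ell\log^3T}T\|v\|_1^2.$$

*Proof.* Fix a unit vector $v$ with filter $a$, and put

$$Y_t=v'\bar x_t,\qquad V_t=\sum_{k,i}a_{k,i}^2h_{t-k,i}.$$

By (A3) and (A5), $V_t\ge c_0>0$. By (A4) and Jensen's inequality, $\sum_tV_t^2\le CT$, on an event that does not depend on $v$.

Let $C_0$ be a large constant. Stop the martingale sum defining $Y_t$ just before its cumulated conditional variance would exceed $C_0$. Call the stopped sum $Y_t^*$ and its cumulated conditional variance $V_t^*$. Write $\mathbb E^*$ for expectation given date $t-m$.

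The Burkholder–Rosenthal inequality and (A3) give $\mathbb E^*Y_t^{*4}\le C_1C_0\,\mathbb E^*V_t^*$, with $C_1$ independent of $C_0$. Put $C_2=2C_1C_0$. Since $\min(x,C_2)\ge x-x^2/C_2$ for $x\ge0$,

$$\mathbb E^*\min(Y_t^{*2},C_2)\ge\tfrac12\mathbb E^*V_t^*.$$

No stopping occurs when $V_t\le C_0$. Hence the bounded variable

$$U_t=\min(Y_t^2,C_2)+2C_21\{V_t>C_0\}$$

satisfies $\mathbb E^*U_t\ge c_0/2$.

Apply Azuma's inequality along each residue class modulo $m$. It gives $\sum_tU_t\ge c_0T/4$, except with probability $me^{-cT/m}$. The indicator terms sum to at most $2C_2CT/C_0^2$, which is below $c_0T/8$ for large $C_0$. Therefore $\sum_tY_t^2\ge c_0T/8$.

Let $k=\lfloor c_1T/(m\log T)\rfloor$, with $c_1$ small. The unit vectors with at most $k$ non-zero entries have a $1/T$-net, respecting supports, with at most $(3nT)^k$ points. Lemma 3 gives $\max_j\widehat\Sigma_{jj}\le C$, so the approximation error in $(v'\widehat\Sigma v)^{1/2}$ is at most $C\sqrt k/T$. A union bound shows that, w.p.a.1, the matrix $\Lambda=\widehat\Sigma-cI$ is non-negative on all $k$-sparse vectors.

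For any $v\ne0$, draw $k$ indices independently with probabilities $|v_j|/\|v\|_1$. Average the corresponding coordinate vectors, each multiplied by $\operatorname{sign}(v_j)\|v\|_1$. The result is $k$-sparse, and taking the expectation of its quadratic form gives

$$0\le(1-1/k)\,v'\Lambda v+k^{-1}\|v\|_1\sum_j|v_j|\Lambda_{jj}.$$

Thus $v'\Lambda v\ge-C\|v\|_1^2/(k-1)$, which is the claim. □
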